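# Sparse Quadratic Systems with Fewer Equations than Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a structured signal $x\in\mathbb R^n$ from $m$ quadratic equations with full-rank Gaussian matrices. The structure is described by a norm, such as the $\ell_1$ norm. Let $\delta$ be the statistical dimension of its descent cone at $x$, which is the number of Gaussian *linear* equations that norm minimization needs. We prove that $(n+\delta)/2+\varepsilon n$ quadratic equations suffice for recovery in polynomial time. We also prove that this law is sharp for every ratio $\delta/n\in(0,1)$: there are norms for which, with $(n+\delta)/2-\varepsilon n$ equations, every successful algorithm must query the norm exponentially often. For $s$-sparse signals the bound is $\frac12(1+\psi(s/n))n$, where $\psi$ is the Donoho–Tanner function. It is smaller than $n$ at every sparsity ratio below one. For $\sqrt{n\log n}\ll s\ll n$ it equals $n/2+o(n)$ and matches a low-degree lower bound. The algorithm consists of an iterated spectral initialization and a quadratically convergent Gauss–Newton refinement.

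## 1. Introduction

### 1.1. Problem setup

Let $x\in\mathbb R^n\setminus\{0\}$ be a fixed signal, observed through
$$y_i=x^\top A_ix,\qquad i=1,\dots,m,\tag{1.1}$$
where the $n\times n$ matrices $A_i$ have independent standard normal entries.

Wen, Hu and Huang [21] showed that $2s$ generic equations determine every $s$-sparse signal. Their sparse Gauss–Newton algorithm provably recovers $x$ from $O(s^2\log n)$ Gaussian equations, a count that exceeds $n$ once $s\gg\sqrt n$. Yet their phase transition experiment, with $n=100$, reports frequent success for $s\le0.4n$ once $m>0.5n$.

For linear equations this proportional regime is well understood: $\ell_1$ minimization succeeds above the Donoho–Tanner curve [1, 11]. This suggests the following question.

*If a structural prior reduces the number of linear equations from $n$ to $\delta$, how far does it reduce the number of quadratic equations that an efficient algorithm needs?*

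We show that half of the saving always survives, and that in general no more does.

### 1.2. Related work and contributions

Without a prior, Wirtinger flow solves full-rank Gaussian systems from $Cn$ equations, for a sufficiently large constant $C$ [13]. The guarantees for general sparse signals require order $s^2\log n$ equations [7, 21]. Standard convex liftings need order $\min(s^2,n)$ [17]. In phase retrieval, Soltanolkotabi [20] related local convergence to the size of the descent cone, assuming that a good starting point is supplied.

Sharp constants are known for random signals in neighbouring models. Barbier et al. [2] computed statistical and message-passing thresholds for phase retrieval with i.i.d. priors, where the ratio $m/n=1/2$ already appears. The closest work for full-rank matrices is that of Maillard et al. [14] and Xu et al. [22], who determined the Bayes error of matrix sensing at rank proportional to $n$. The curve $4\alpha(1-\alpha)$ in Section 6.4 is the small-rank limit found in [14]. These results do not treat an arbitrary fixed sparse signal in (1.1), or a general convex prior.

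Our contributions are the following.

1. For every signal and every norm, $(n+\delta)/2+\varepsilon n$ equations suffice in polynomial time. In particular, a signal of any sparsity ratio below one can be recovered from fewer equations than unknowns.
2. The formula $(n+\delta)/2$ is optimal, at every ratio $\delta/n$, among algorithms that access the norm through an oracle. This lower bound uses no complexity assumption.

Several ingredients come from earlier work. Turning a denoiser into a recovery algorithm is the principle of approximate message passing [10, 19]. We implement it with an orthogonalization modelled on LSQR [18], and analyse it by Bolthausen's conditioning method [4]. The projection bound for denoising is standard [16]. The lower bound combines a ball with a hidden spike, as in [5], with an area argument in the spirit of [8, 15].

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Put $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$ and $X=xx^\top/\|x\|^2$. Euclidean projection onto a closed convex set $S$ is denoted by $\Pi_S$.

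We replace $A_i$ by $(A_i+A_i^\top)/2$, which leaves (1.1) unchanged. Each $A_i$ is then a standard Gaussian vector in the space $\mathrm{Sym}_n$ of symmetric matrices, with the Frobenius inner product.

"With high probability" means with probability tending to one as $n\to\infty$, and $o_P(1)$ denotes a quantity tending to zero in probability. Both are uniform over the signal, the norm and the permitted values of $m$. Costs are counted in real arithmetic, and a symmetric eigendecomposition counts as a polynomial-time operation.

### 1.4. Organization

Section 2 states the bounds on the number of equations. Section 3 describes the algorithm, and Section 4 states the guarantees for its two stages. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. Sample number for efficient recovery

### 2.1. Terminology from convex geometry

Let $f$ be a norm on $\mathbb R^n$ with unit ball $K$. We assume throughout that
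$$\|z\|\le f(z)\le n\|z\|\qquad\text{for all }z.$$
An *oracle* for $f$ takes a point $z$ and returns $f(z)$, the subgradient of $f$ at $z$ of least Euclidean norm, and $\Pi_K(z)$. For the $\ell_1$ norm, a call costs $O(n\log n)$ operations.

The *descent cone* of $f$ at $x$ and its *statistical dimension* are
$$\mathcal C=\overline{\operatorname{cone}}\,\{h:f(x+h)\le f(x)\},\qquad \delta=\delta(f,x)=\mathbb E\|\Pi_{\mathcal C}g\|^2\le n,$$
where $g\sim N(0,I_n)$. We use three facts from [1].

- Minimizing $f$ under Gaussian linear equations has its phase transition at $\delta+O(\sqrt n)$ equations.
- A circular cone of half-angle $\vartheta$ has statistical dimension $n\sin^2\vartheta+O(1)$.
- If $x$ is $s$-sparse, then $\delta(\|\cdot\|_1,x)\le n\psi(s/n)$, where
$$\psi(\rho)=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g_1|-t)_+^2\big\}.$$

The function $\psi$ satisfies $\psi(\rho)<1$ for $\rho<1$, and $\psi(\rho)\to0$ as $\rho\to0$.

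### 2.2. Main results

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$. There is an algorithm with the following property. For every norm $f$ and every fixed $x\ne0$, if*
$$m\ge\frac{n+\delta(f,x)}2+\varepsilon n,\tag{2.1}$$
*then with high probability it returns, for any requested $\tau\in(0,1/2)$, a vector $\hat x$ with $\operatorname{dist}(\hat x,x)\le\tau\|x\|$. The number of operations and oracle calls is polynomial in $n$ and $\log(1/\tau)$. The algorithm is not given $\delta$, $f(x)$ or $\|x\|$.*

Taking $f=\|\cdot\|_1$ gives the sparse case.

**Corollary 2.2.** *Any fixed $s$-sparse signal is recovered in polynomial time, with high probability, when*
$$m\ge\Big(\frac{1+\psi(s/n)}2+\varepsilon\Big)n.$$

For example, $\psi(0.1)<0.33$, so $0.67n$ equations suffice for $s\le n/10$. If $s=o(n)$, then $(1/2+\varepsilon)n$ equations suffice. No assumption is made on the nonzero entries.

The next theorem shows that (2.1) cannot be improved as a function of $n$ and $\delta$. For $\theta\in(0,1)$ and a unit vector $x$, let $f_x$ be the norm with unit ball
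$$K_x=\operatorname{conv}\big(\{z:\|z\|\le\sqrt\theta\}\cup\{x,-x\}\big).$$

**Theorem 2.3.** *Fix $\theta\in(0,1)$ and $\varepsilon\in(0,\theta/2)$, and let $x$ be uniform on the unit sphere. Then $\delta(f_x,x)=\theta n+O(1)$. Suppose that*
$$m\le\frac{n+\theta n}2-\varepsilon n.$$
*Consider any randomized algorithm, with unlimited computation, that receives the data (1.1) and makes at most $q$ calls to the oracle for $f_x$. Its output $\hat x\ne0$ satisfies*
$$\mathbb P\big(\langle\hat x,x\rangle^2\ge\theta\|\hat x\|^2\big)\le\frac{8\log(q+2)}{\varepsilon^2\theta\, n}+o(1),$$
*where the term $o(1)$ does not depend on the algorithm.*

Thus recovery with constant probability requires $e^{\Omega(n)}$ calls below the threshold, while polynomially many suffice above it.

Theorem 2.3 concerns the worst norm with a given $\delta$. For sparse signals themselves, the constant $1/2$ has a matching low-degree bound. The calculation adapts the one for sparse PCA in [9].

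**Proposition 2.4.** *Fix $\varepsilon\in(0,1/2)$, and let $x$ be uniform among the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $\mathbb P$ be the law of the data (1.1). Let $\mathbb Q$ be the law under which $y\sim N(0,I_m)$ is independent of the matrices. If $m\le(1/2-\varepsilon)n$, then every polynomial $p$ in the data of degree $D\le\varepsilon s^2/(2n)$ satisfies*
$$(\mathbb E_{\mathbb P}\,p)^2\le(2/\varepsilon)\,\mathbb E_{\mathbb Q}\,p^2.$$

For $s\gg\sqrt{n\log n}$ this covers degrees much larger than $\log n$. Such a bound is standard evidence of computational hardness, though it is not a proof of hardness.

## 3. Algorithms

### 3.1. Initialization

The usual spectral matrix $\frac1m\sum_iy_iA_i$ is approximately $xx^\top$ plus Gaussian noise. We construct a sequence of matrices of the same form, in which the noise variance is proportional to the current squared error. Orthogonalization preserves this form even though the same equations are reused. We set aside $O(\sqrt n)$ equations to estimate inner products with $X$.

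**Algorithm 1 (iterated spectral initialization).** The parameters are $T\in\mathbb N$ and $\eta\in(0,1)$.

1. Set aside disjoint blocks $I_1,\dots,I_T$ of $\lceil\sqrt n\rceil$ equations each. For the remaining $m'$ equations, let $y$ be the vector of observations and put $\mathcal A(Z)=(\langle A_i,Z\rangle)_i$. Define
$$\phi=\Big(\frac{\|y\|^2}{m'}\Big)^{1/4},\qquad h_t(Z)=\frac1{\phi^2|I_t|}\sum_{i\in I_t}y_i\langle A_i,Z\rangle .$$
2. Set $Z_0=0$, $\hat e_0=1$ and $r_0=u_0=y/\|y\|$.
3. For $t=1,\dots,T$:
   - **(a)** Compute a unit eigenvector $v_t$ for the largest eigenvalue of
   $$B_t=Z_{t-1}+\sqrt{\hat e_{t-1}/m'}\;\mathcal A^*(r_{t-1}).$$
   - **(b)** Normalize the vectors $\Pi_{(j/n)K}(v_t)$, $1\le j\le n^2$, to unit length. Let $z_t$ be one that maximizes $h_t(zz^\top)$.
   - **(c)** Orthonormalize $z_tz_t^\top$ against $E_1,\dots,E_{t-1}$ to obtain $E_t$. If it lies in their span, choose a unit matrix $E_t$ orthogonal to them by a fixed rule. Set
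   $$\hat a_t=h_t(E_t),\qquad Z_t=Z_{t-1}+\hat a_tE_t,\qquad\hat e_t=\hat e_{t-1}-\hat a_t^2.$$
   Leave the loop if $\hat e_t\le\eta$.
   - **(d)** Orthonormalize $\mathcal A(E_t)$ against $u_0,\dots,u_{t-1}$ to obtain $u_t$. Set
   $$r_t=\big(\sqrt{\hat e_t}\,r_{t-1}-\hat a_tu_t\big)\big/\sqrt{\hat e_{t-1}}.$$
4. Output $x^0=\phi v$, where $v$ is a unit eigenvector for the largest eigenvalue of the last $Z_t$.

For the $\ell_1$ norm, step (b) is soft thresholding, with the level chosen on the reserved block.

### 3.2. Refinement

The second stage uses all $m$ equations. Put
$$\mathcal B(u,v)=m^{-1/2}(u^\top A_iv)_{i\le m},\qquad F(z)=\mathcal B(z,z)-m^{-1/2}(y_i)_{i\le m}.$$
The Jacobian of $F$ is $J(z)=2\mathcal B(z,\cdot)$. When $m<n$ the Gauss–Newton system is underdetermined, so we select a near-solution on which $f$ is small.

**Algorithm 2 (regularized Gauss–Newton).** Let $\Lambda=4400/\varepsilon$ and $d_k=\Lambda^{-1}2^{-2^k}$. For $k=0,1,\dots$, consider the convex program
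$$\min_z f(z)\quad\text{subject to}\quad\|F(x^k)+J(x^k)(z-x^k)\|\le22(\phi d_k)^2,\quad\|z-x^k\|\le2\phi d_k.\tag{3.1}$$
Let $x^{k+1}$ be any feasible point whose value is at most $1+d_k^2$ times the minimum.

## 4. Convergence guarantee

By discarding equations, we may assume $m\le2n$. Write $\mathrm{err}_t=\|Z_t-X\|_F^2$.

**Theorem 4.1.** *Fix $\varepsilon$, $\eta$ and $T$, and suppose $(1/2+\varepsilon)n\le m\le2n$. At every step $t$ executed by Algorithm 1, we have $\hat e_t=\mathrm{err}_t+o_P(1)$ and*
$$\mathrm{err}_t\le\beta_t\Big(1+\min\Big\{\frac\delta n,\,1-\beta_t\Big\}\Big)+o_P(1),\qquad\text{where }\ \beta_t=\frac{n}{2m}\,\mathrm{err}_{t-1}.\tag{4.1}$$
*In particular,*
$$\mathrm{err}_t\le\frac{n+\delta}{2m}\,\mathrm{err}_{t-1}+o_P(1).\tag{4.2}$$

*Proof.* See Section 6.1. ∎

**Theorem 4.2.** *Suppose $\max\{n/2,\ \delta+\varepsilon n\}\le m\le2n$. With high probability, the following holds for all $\phi\in[\|x\|/2,\,2\|x\|]$ and all $x^0$ with $\operatorname{dist}(x^0,x)\le\phi d_0$. Algorithm 2 is well defined, and*
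$$\operatorname{dist}(x^k,x)\le\phi d_k\qquad\text{for all }k\ge0.$$
*Step $k$ can be carried out with a number of operations and oracle calls polynomial in $n$ and $\log(1/d_k)$.*

*Proof.* See Section 6.2. ∎

**Remark 4.3.** The threshold $(n+\delta)/2$ is the value of $m$ at which the factor in (4.2) equals one. Since $d_{k+1}=\Lambda d_k^2$, the refinement reaches accuracy $\tau$ in $O(\log\log(1/\tau))$ steps. Unlike the count in [21], this does not involve the smallest nonzero entry of $x$. Each step is more expensive, however, because it solves a convex program.

## 5. Conclusion

For Gaussian quadratic systems with full-rank matrices, a convex prior that saves $n-\delta$ linear equations saves $(n-\delta)/2$ quadratic ones. This saving is attained in polynomial time for every norm, and it is the best possible in the oracle model.

The results are asymptotic and concern a fixed real signal observed without noise. We report no numerical experiments, and we do not analyse the algorithm of [21] in this regime. We also do not claim that $(1+\psi(\rho))/2$ is the best constant for sparse signals at a given $\rho\in(0,1)$. Theorem 2.3 leaves room for algorithms that exploit more about sparsity than the size of the descent cone.

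## 6. Appendix: Proofs of main results

Both algorithms are equivariant under rescaling of $x$, so we take $\|x\|=1$.

### 6.1. Proof of Theorem 4.1

If $G$ is standard Gaussian in $\mathrm{Sym}_n$, then $W=\sqrt{2/n}\,G$ is a GOE matrix with $\|W\|=2+o_P(1)$. We use the following result [3]. For fixed $\beta\in(0,1)$, the two largest eigenvalues of $X+\sqrt\beta\,W$ converge in probability to $1+\beta$ and $2\sqrt\beta$. Its leading unit eigenvector $v$ satisfies $\langle v,x\rangle^2\to1-\beta$ in probability.

**Lemma 6.1.** *Fix $T$ and a compact interval $\mathcal I\subset(0,1)$. Let $W_0,\dots,W_T$ be independent copies of $W$. Let a unit vector $c\in\mathbb R^{T+1}$, a number $\beta\in\mathcal I$ and a symmetric matrix $\Delta$ with $\|\Delta\|=o_P(1)$ be random, with arbitrary dependence on the $W_j$. Then a suitably signed leading unit eigenvector $v$ of $X+\sqrt\beta\sum_jc_jW_j+\Delta$ satisfies*
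$$\langle v,x\rangle=\sqrt{1-\beta}+o_P(1),\qquad\big\|\Pi_{\mathcal C}\big(v-\sqrt{1-\beta}\,x\big)\big\|\le\sqrt{\beta\delta/n}+o_P(1).$$

*Proof.* First suppose that $c$ and $\beta$ are fixed and $\Delta=0$. Then $\sum_jc_jW_j$ has the law of $W$, which gives the first claim.

By invariance under orthogonal maps fixing $x$, the component of $v$ in $x^\perp$ has a uniformly distributed direction. We may therefore write
$$v-\sqrt{1-\beta}\,x=\sqrt{\beta/n}\;g+o_P(1),\qquad g\sim N(0,I_n).$$
The function $g\mapsto\|\Pi_{\mathcal C}g\|$ is 1-Lipschitz and has mean at most $\sqrt\delta$. Gaussian concentration gives the second claim.

For the general case, fix a small $\gamma>0$. With high probability $\max_j\|W_j\|\le3$ and $\|\Delta\|\le\gamma$. Hence there is a finite set of pairs $(c',\beta')$, independent of $n$, such that one of them has $|\beta-\beta'|\le\gamma$ and a matrix within $2\gamma$ of ours in operator norm. Both claims hold simultaneously on this finite set. The spectral gaps there converge to $(1-\sqrt{\beta'})^2$, which is bounded below on $\mathcal I$. By the Davis–Kahan theorem, the claims hold for $v$ with an additional error $O_{\mathcal I}(\gamma)$. Since $\gamma$ is arbitrary, the lemma follows. ∎

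*Proof of Theorem 4.1.* Put
$$a_t=\langle X,E_t\rangle,\qquad X_t=X-\sum_{j\le t}a_jE_j,\qquad e_t=\|X_t\|_F^2=1-\sum_{j\le t}a_j^2.$$

**Step 1: the reserved blocks.** We have $\phi=1+o_P(1)$. For a fixed $Z$ with $\|Z\|_F=1$, the variables $y_i\langle A_i,Z\rangle$ have mean $\langle X,Z\rangle$ and bounded sub-exponential norm.

At step $t$ there are at most $n^2$ candidates $zz^\top$, and each determines one possible matrix $E_t$. These $2n^2$ matrices are independent of the block $I_t$. Bernstein's inequality and a union bound give $h_t(Z)=\langle X,Z\rangle+o_P(1)$ simultaneously for all of them. Consequently,
$$\hat a_t=a_t+o_P(1),\qquad\hat e_t=e_t+o_P(1),\qquad\|Z_t-(X-X_t)\|_F=o_P(1).\tag{6.1}$$
In particular $\mathrm{err}_t=e_t+o_P(1)$. Also, $z_t$ maximizes $\langle z,x\rangle^2$ among the candidates, up to $o_P(1)$.

By (6.1), with high probability $e_t\ge\eta/2$ whenever step (d) is reached. For the analysis, we stop the process just before step (d) if this fails.

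**Step 2: Gaussian conditioning.** Let $H_0=X,H_1,H_2,\dots$ be the Gram–Schmidt orthonormalization of $X,E_1,E_2,\dots$. The matrix $H_t$ is well defined as long as $e_t>0$. Since $y=\mathcal A(X)$, the vectors $u_0,u_1,\dots$ are exactly the Gram–Schmidt orthonormalization of $\mathcal A(H_0),\mathcal A(H_1),\dots$.

Condition on the reserved blocks, and reveal in order
$$\mathcal A(H_0),\ \mathcal A^*(u_0),\ \mathcal A(H_1),\ \mathcal A^*(u_1),\ \dots$$
Each query is determined by $x$ and the earlier answers. At each stage, consider the block of $\mathcal A$ between the orthogonal complements of the $H_j$ and of the $u_j$ already queried. By induction, this block is conditionally standard Gaussian. Indeed, in suitable orthonormal bases, a new query reveals one of its columns or rows and leaves the rest independent.

It follows that the component of $\mathcal A(H_t)$ orthogonal to $u_0,\dots,u_{t-1}$ is standard Gaussian in dimension $m'-t$. Its norm satisfies $\chi_t=\sqrt{m'}\,(1+o_P(1))$. We have $\langle u_t,\mathcal A(H_j)\rangle=0$ for $j<t$, and $\langle u_t,\mathcal A(H_t)\rangle=\chi_t$. Therefore
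$$\mathcal A^*(u_t)=\chi_tH_t+G_t^\perp,$$
where $G_t^\perp$ is conditionally standard Gaussian in $\{H_0,\dots,H_t\}^\perp$.

Add to $G_t^\perp$ fresh standard Gaussian coordinates along $H_0,\dots,H_t$, and call the result $G_t$. After the process stops, draw the remaining $G_t$ independently. Each $G_t$ is standard Gaussian in $\mathrm{Sym}_n$ given the past, so $G_0,\dots,G_T$ are independent. Since $T$ is fixed,
$$\Big\|\frac{\mathcal A^*(u_t)}{\sqrt{m'}}-H_t-\frac{G_t}{\sqrt{m'}}\Big\|_F=o_P(1).\tag{6.2}$$

**Step 3: the form of $B_t$.** Let $U_t=X_t/\sqrt{e_t}$. The matrices $U_{t-1},E_1,\dots,E_{t-1}$ form an orthonormal basis of $\operatorname{span}(H_0,\dots,H_{t-1})$. Hence
$$E_t=\frac{a_tU_{t-1}+\sqrt{e_t}\,H_t}{\sqrt{e_{t-1}}}.$$
Substituting this into $X_t=X_{t-1}-a_tE_t$ gives
$$U_t=\frac{\sqrt{e_t}\,U_{t-1}-a_tH_t}{\sqrt{e_{t-1}}},\qquad U_0=H_0.$$
This is the recursion of step (d), with exact coefficients and with $H_t$ in place of $u_t$.

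Write $r_{t-1}=\sum_jc_ju_j$. The vector $c$ has unit length, because $\hat e_j+\hat a_j^2=\hat e_{j-1}$. All denominators in the two recursions are bounded below, so (6.1) gives $\|\sum_jc_jH_j-U_{t-1}\|_F=o_P(1)$. Combining this with (6.1) and (6.2), we obtain, in operator norm,
$$B_t=X+\sqrt\beta\sum_jc_jW_j+o_P(1),\qquad W_j=\sqrt{2/n}\,G_j,\qquad\beta=\frac{ne_{t-1}}{2m}.$$
Here $\beta=\beta_t+o_P(1)$ and $\eta/8\le\beta\le1/(1+2\varepsilon)$. Thus Lemma 6.1 applies to $v_t$. The sign of $v_t$ is irrelevant, since $K=-K$.

**Step 4: denoising.** Put $M=\delta/n$. The candidate with $j=n^2$ is $v_t$ itself, and $1-\langle v_t,x\rangle^2=\beta+o_P(1)$.

For a second candidate, let $\lambda$ be the smallest number $j/n$ with $\lambda\ge\sqrt{1-\beta}\,f(x)$. Put $x'=\lambda x/f(x)$ and $z=\Pi_{\lambda K}(v_t)$. Then $\|x'-\sqrt{1-\beta}\,x\|\le1/n$. Since $x'\in\lambda K$ and $z-x'\in\mathcal C$,
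$$\|z-x'\|^2\le\langle v_t-x',z-x'\rangle\le\|\Pi_{\mathcal C}(v_t-x')\|\,\|z-x'\|.$$
By Lemma 6.1, the squared sine of the angle between $z$ and $x$ is therefore at most
$$\frac{\|z-x'\|^2}{\|x'\|^2}\le\frac{\beta M}{1-\beta}+o_P(1).$$
Comparing $z_t$ with both candidates gives
$$1-\langle z_t,x\rangle^2\le\beta w+o_P(1),\qquad w=\min\Big\{1,\frac M{1-\beta}\Big\}.$$
The span of $E_1,\dots,E_t$ contains $z_tz_t^\top$, so
$$e_t\le1-\langle z_t,x\rangle^4\le\beta w(2-\beta w)+o_P(1).$$

If $1-\beta\le M$, then $w=1$ and $w(2-\beta w)=1+(1-\beta)$. Otherwise $\beta w=w-M$, and
$$w(2-\beta w)=1+M-(1-w)(1+M-w)\le1+M.$$
This proves (4.1), and (4.2) follows. ∎

### 6.2. Proof of Theorem 4.2

**Lemma 6.2.** *Let $L=11$. Under the assumptions of Theorem 4.2, with high probability,*
$$\|\mathcal B(u,v)\|\le L\|u\|\|v\|\ \text{ for all }u,v,\qquad\|J(x)h\|\ge\frac\varepsilon4\|h\|\ \text{ for all }h\in\mathcal C.$$

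*Proof.* For unit vectors $u,v,w$, the variable $\sum_iw_iu^\top A_iv$ is centred Gaussian with variance at most one. Its supremum is at most twice its maximum over $1/6$-nets of the three spheres. The nets can be chosen with at most $13^{m+2n}\le13^{5m}$ triples. Since $2\sqrt{10\log13}<11$, a union bound proves the first claim.

For the second claim we use Gordon's theorem [12]. If $\Gamma$ is an $m\times n$ standard Gaussian matrix and $S$ is a closed subset of the unit sphere, then with probability at least $1-e^{-t^2/2}$,
$$\min_{h\in S}\|\Gamma h\|\ge\sqrt{m-1}-\mathbb E\max_{h\in S}\langle g,h\rangle-t.$$

The vector $A_ix$ has covariance $(I+X)/2$. Thus $J(x)$ has the law of $\sqrt{2/m}\,\Gamma R$, where $R=I+(\sqrt2-1)X$. Note that $\|Rh\|\ge\|h\|$. Let $S$ be the set of unit vectors in $R\,\mathcal C$. For $Rh\in S$ we have $\|h\|\le1$, so
$$\langle g,Rh\rangle\le\|\Pi_{\mathcal C}g\|+|\langle g,x\rangle|.$$
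The expectation in Gordon's bound is therefore at most $\sqrt\delta+1$. Finally,
$$1-\sqrt{\delta/m}\ge\frac{m-\delta}{2m}\ge\frac\varepsilon4.$$
Taking $t=n^{1/4}$ gives $\|J(x)h\|\ge(\sqrt2\,\varepsilon/4-o(1))\|h\|$ on $\mathcal C$. ∎

*Proof of Theorem 4.2.* Work on the event of Lemma 6.2. By symmetry, we may assume that $x^0$ is close to $x$ rather than $-x$. Suppose inductively that $\|x^k-x\|\le r$, where $r=\phi d_k$.

We have the identity
$$F(x^k)+J(x^k)(x-x^k)=-\mathcal B(x-x^k,x-x^k).$$
The right side has norm at most $Lr^2$, while (3.1) allows $2Lr^2$. Since $\|J(x^k)\|\le4L$, the feasible set contains the ball of radius $r^2/4$ about $x$. On the feasible set, $f$ is $n$-Lipschitz and at least $1/2$. The ellipsoid method [6, Section 2.2] therefore finds an admissible point $z=x^{k+1}$ at the stated cost.

Both $x$ and $z$ are feasible, so $\|z-x\|\le3r$ and $\|J(x^k)(z-x)\|\le3Lr^2$. As $\|J(x^k)-J(x)\|\le2Lr$, we get
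$$\|J(x)(z-x)\|\le9Lr^2\le36Ld_k^2.$$
Put $x'=(1+d_k^2)x$. Then $f(z)\le f(x')$, so $z-x'\in\mathcal C$. Also $\|J(x)(z-x')\|\le38Ld_k^2$. Lemma 6.2 now yields
$$\|z-x\|\le\Big(\frac{152L}\varepsilon+1\Big)d_k^2\le\frac\Lambda2d_k^2\le\phi d_{k+1}.$$
This completes the induction. ∎

### 6.3. Proof of Theorem 2.1

Condition (2.1) remains true if we discard equations until $m\le2n$. Since $0\le\delta\le n$, it implies the hypotheses of Theorems 4.1 and 4.2. It also gives $(n+\delta)/(2m)\le1/(1+\varepsilon)$.

Choose $\eta=(d_0/4)^4$, and choose $T$ with $(1+\varepsilon)^{-T}\le\eta$. Whether or not the loop ends early, Theorem 4.1 shows that the last matrix $Z$ satisfies $\|Z-X\|_F^2\le\eta+o_P(1)$. Its leading eigenvector obeys $\langle v,x\rangle^2\ge1-2\|Z-X\|$. Hence
$$\operatorname{dist}(x^0,x)\le2\eta^{1/4}+o_P(1)=d_0/2+o_P(1).$$
Theorem 4.2 holds simultaneously for all starting points, so it applies to $x^0$. Stop Algorithm 2 at the first $k$ with $2d_k\le\tau$. Then $\log(1/d_k)=O_\varepsilon(\log(1/\tau))$, which gives the stated cost. ∎

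### 6.4. Proof of Theorem 2.3

We show that Algorithm 1, run without a prior, already accounts for all but $o(n)$ of the relative entropy in the data. A short list containing a better estimate would account for more relative entropy than there is.

Throughout, $x$ is uniform on the sphere. Extend the data to $N=n-3$ equations, and let $\mathbb P$ be their law. Let $\mathbb Q$ be the law under which $y\sim N(0,I_N)$ is independent of the matrices. Define
$$e_*(\alpha)=\begin{cases}1,&0\le\alpha\le1/2,\\ 4\alpha(1-\alpha)=1-(2\alpha-1)^2,&1/2\le\alpha\le1.\end{cases}$$
Direct integration gives
$$-\frac12\int_0^1\log e_*(\alpha)\,d\alpha=\frac{1-\log2}2.\tag{6.3}$$

**Lemma 6.3.** $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{1-\log2}2\,n+O(\sqrt n)$.

*Proof.* For $\lambda\in(0,1)$, let $\mathbb P_\lambda$ be the law obtained from $y_i=\lambda\langle A_i,X\rangle+\sqrt{1-\lambda^2}\,\xi_i$, with independent standard normal $\xi_i$. Put $\mathcal L=d\mathbb P_\lambda/d\mathbb Q$. The marginal law of $y$ is the same under both measures. Jensen's inequality, applied conditionally on $y$, gives
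$$\mathrm{KL}(\mathbb P_\lambda\|\mathbb Q)\le\mathbb E_y\log\mathbb E_{\mathbb Q}[\mathcal L^2\mid y].$$

Let $x'$ be an independent copy of $x$, and put $t=\lambda^2\langle x,x'\rangle^2$. The standard bivariate normal density with correlation $t$, evaluated at $(y_i,y_i)$ and divided by the product of its marginals, equals $(1-t^2)^{-1/2}e^{y_i^2t/(1+t)}$. Therefore
$$\mathbb E_{\mathbb Q}[\mathcal L^2\mid y]=\mathbb E_{x,x'}\Big[(1-t^2)^{-N/2}\exp\frac{t\|y\|^2}{1+t}\Big].$$
The function $\frac t{1+t}-\frac12\log(1+t)$ increases on $[0,1]$ to the value $\frac{1-\log2}2$. So the last expression is at most
$$\exp\Big(\frac{1-\log2}2N+\big|\|y\|^2-N\big|\Big)\;\mathbb E\big(1-\langle x,x'\rangle^2\big)^{-N/2}.$$
The density of $\langle x,x'\rangle$ at $\omega$ is at most $\sqrt n\,(1-\omega^2)^{(n-3)/2}$, so the final expectation is at most $2\sqrt n$. Moreover $\mathbb E\big|\|y\|^2-N\big|\le\sqrt{2N}$.

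This proves the bound for $\mathbb P_\lambda$, uniformly in $\lambda$. Let $\lambda\uparrow1$ and use the lower semicontinuity of relative entropy under weak convergence. ∎

**Lemma 6.4.** *Fix $\gamma\in(0,1)$ and put $\sigma_j^2=e_*(j/n)+\gamma$. There are estimators $Y_j$, $0\le j<N$, such that $Y_j$ depends only on the first $j$ equations, $\|Y_j\|_F\le1$, and*
$$\max_j\mathbb P\big(\|Y_j-X\|_F^2>\sigma_j^2\big)\to0.$$

*Proof.* Fix $\alpha\in(1/2,1)$. Run Algorithm 1 on the first $\lfloor\alpha n\rfloor$ equations, with $f$ the Euclidean norm. By (4.1),
$$\mathrm{err}_t\le\Phi(\mathrm{err}_{t-1})+o_P(1),\qquad\Phi(e)=\frac e\alpha-\frac{e^2}{4\alpha^2}.$$
The map $\Phi$ is increasing on $[0,2\alpha]$, and its iterates starting from $1$ decrease to the fixed point $4\alpha(1-\alpha)$. For large $T$ and small $\eta$, the final error is therefore at most $e_*(\alpha)+\gamma/2$ with high probability. Projecting onto the Frobenius unit ball does not increase it.

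Apply this on a fixed finite grid of values $\alpha\in(1/2,1)$. For $Y_j$, use the largest grid value not exceeding $j/n$, and set $Y_j=0$ if there is none. Since $e_*$ is uniformly continuous, a sufficiently fine grid gives the claim. ∎

*Proof of Theorem 2.3.*

**Step 1: the norm.** The descent cone of $f_x$ at $x$ is generated by the ball of radius $\sqrt\theta$ centred at $-x$. It is a circular cone of half-angle $\arcsin\sqrt\theta$, so $\delta(f_x,x)=\theta n+O(1)$.

The support function of $K_x$ at a unit vector $v$ is $\max\{\sqrt\theta,|\langle v,x\rangle|\}$. If $\langle v,x\rangle^2<\theta$, then $\sqrt\theta\,v$ is a boundary point of $K_x$ with outer normal $v$. Hence, at the origin and on the open cone $\{z:\langle z,x\rangle^2<\theta\|z\|^2\}$, the oracle for $f_x$ agrees with the oracle for $\|\cdot\|/\sqrt\theta$.

**Step 2: reduction to a list.** By averaging, it suffices to treat deterministic algorithms. Here the antisymmetric parts of the original matrices count as internal randomness.

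Run the algorithm with the oracle for $\|\cdot\|/\sqrt\theta$, allowing at most $q$ calls. Normalize its nonzero queries and its output, and pad the list if necessary. This gives unit vectors $w_1,\dots,w_{q+1}$ that depend only on the first $m$ equations.

Let $\ell$ be the first index with $\langle w_\ell,x\rangle^2\ge\theta$, and put $\ell=0$ if there is none. If $\ell=0$, the simulated run coincides with the true run, and its output fails. So it suffices to bound $p=\mathbb P(\ell\ne0)$.

**Step 3: improved predictions.** Let $\alpha_0=(1+\theta)/2-\varepsilon$, and let $\mathcal J$ be the set of integers $j$ with $\alpha_0\le j/n\le\alpha_0+\varepsilon/2$. For $j\in\mathcal J$ we have $j\ge m$ and
$$\sigma_j^2\ge1-(\theta-\varepsilon)^2\ge1-\theta^2+\varepsilon\theta.$$
For $0\le l\le q+1$, define $Y_j^{(l)}=\theta w_lw_l^\top$ if $l\ne0$ and $j\in\mathcal J$, and $Y_j^{(l)}=Y_j$ otherwise. On the event $\ell\ne0$,
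$$\|X-\theta w_\ell w_\ell^\top\|_F^2=1-2\theta\langle w_\ell,x\rangle^2+\theta^2\le1-\theta^2.$$
All these squared errors are at most $4$. Lemma 6.4 thus gives, uniformly in $j$,
$$\mathbb E\|X-Y_j^{(\ell)}\|_F^2\le\sigma_j^2-p\,\varepsilon\theta\,\mathbf 1_{\{j\in\mathcal J\}}+o(1).\tag{6.4}$$

**Step 4: comparison of entropies.** For each fixed $l$, define a law $\mathbb Q_l$ as follows. Draw the Gaussian matrices, and then draw successively
$$y_{j+1}\sim N\big(\langle A_{j+1},Y_j^{(l)}\rangle,\ \sigma_j^2\big),\qquad 0\le j<N.$$
Estimators are set to zero on inputs where they are undefined. The density $\mathcal L_l=d\mathbb Q_l/d\mathbb Q$ satisfies
$$\log\mathcal L_l=\frac12\sum_{j<N}\Big(-\log\sigma_j^2+y_{j+1}^2-\frac{(y_{j+1}-\langle A_{j+1},Y_j^{(l)}\rangle)^2}{\sigma_j^2}\Big).$$

In the true model, $A_{j+1}$ is independent of the pair $(X,Y_j^{(\ell)})$. Indeed, $\ell$ enters only when $j\ge m$, and it depends only on $x$ and the first $m$ equations. So the squared residual has expectation $\mathbb E\|X-Y_j^{(\ell)}\|_F^2$. Using (6.4), $\sigma_j^2\le2$ and $|\mathcal J|\ge\varepsilon n/2-1$, we obtain
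$$\mathbb E\log\mathcal L_\ell\ge-\frac n2\int_0^1\log(e_*(\alpha)+\gamma)\,d\alpha+\frac{p\,\varepsilon^2\theta}8\,n-o(n).$$

On the other hand, $\mathbb E_{\mathbb Q}\sum_l\mathcal L_l=q+2$. The Donsker–Varadhan inequality gives
$$\mathbb E\log\mathcal L_\ell\le\mathbb E_{\mathbb P}\log\sum_l\mathcal L_l\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log(q+2).$$
By Lemma 6.3 and (6.3), the leading terms cancel, leaving
$$\frac{p\,\varepsilon^2\theta}8\le\frac{\log(q+2)}n+\frac12\int_0^1\log\Big(1+\frac\gamma{e_*(\alpha)}\Big)d\alpha+o(1).$$
None of the error terms depends on the algorithm. The integral tends to zero as $\gamma\downarrow0$, by dominated convergence. This proves the theorem. ∎

### 6.5. Proof of Proposition 2.4

Use orthonormal coordinates on $\mathrm{Sym}_n$. Let $\mathsf h_\kappa$ and $\mathsf h_j$ denote the normalized Hermite polynomials in several variables and in one variable. For $\|X\|_F=1$,
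$$\mathbb E\big[\mathsf h_\kappa(A)\,\mathsf h_j(\langle A,X\rangle)\big]=\mathbf 1_{\{|\kappa|=j\}}\sqrt{j!/\kappa!}\;X^\kappa.$$
Let $x'$ be an independent copy of $x$. Expand $p$ in the product Hermite basis, which is orthonormal under $\mathbb Q$. The Cauchy–Schwarz inequality and the multinomial theorem give
$$(\mathbb E_{\mathbb P}\,p)^2\le\mathbb E_{\mathbb Q}\,p^2\cdot\sum_{k\le D}\binom{m+k-1}k\,\mathbb E\langle x,x'\rangle^{2k}.$$

Let $V$ be the size of the intersection of the two supports. Its $j$th factorial moment is at most $(s^2/n)^j$. The Stirling numbers of the second kind satisfy $S(k,j)\le\binom kjk^{k-j}$, so $\mathbb EV^k\le(s^2/n+k)^k$.

Given $V$, the variable $s\langle x,x'\rangle$ is a sum of $V$ independent signs. Hence
$$\mathbb E\langle x,x'\rangle^{2k}\le(2k-1)!!\;s^{-2k}\,\mathbb EV^k\le2^kk!\Big(\frac1n+\frac k{s^2}\Big)^k.$$
Since $D\le\varepsilon s^2/(2n)\le\varepsilon n/2$, the $k$th term of the sum is at most
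$$\Big[2(m+D)\Big(\frac1n+\frac D{s^2}\Big)\Big]^k\le\big[(1-\varepsilon)(1+\varepsilon/2)\big]^k\le(1-\varepsilon/2)^k.$$
Summing over $k$ gives the bound $2/\varepsilon$. ∎
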